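\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\even}{\ensuremath{\mathsf{Even}}\xspace}
\newcommand{\odd}{\ensuremath{\mathsf{Odd}}\xspace}
\newcommand{\pl}{\ensuremath{\mathcal{P}}\xspace}
\newcommand{\opp}{\ensuremath{\overline{\mathcal{P}}}\xspace}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{A Size--Depth Trade-Off for Oblivious Monotone\\ Fixpoint Iteration on Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruse, Falk and Lange solve parity games with $n$ nodes and $d$ priorities by about $n^d$
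successive evaluations of one monotone operator $\Psi$, the body of the Walukiewicz formula,
and they explain this process by a finite pay-off game. We study how far the number of
successive rounds can be reduced, and at what price in evaluations. We consider programs that are
fixed before the game is known and only apply $\Psi$, union and intersection. They need
$\Omega(n^2)$ rounds, and $2n^2$ rounds suffice for all $d \le n$ with quasi-polynomially many
evaluations.

Our main result shows that getting close to this optimum is expensive. Let
$1/\log n \le \eps \le \eps_0$ for an absolute constant $\eps_0$, and let
$d \ge \eps^{-1}\log n$. Then $n^{2+\eps}$ rounds require
$n^{\Omega(\eps^{-1}/\log^2 \eps^{-1})}$ evaluations. For $d = \lceil \eps^{-1}\log n\rceil$ a new
pay-off game achieves $n^{O(\eps^{-1}\log \eps^{-1})}$, so the exponent is determined up to a factor
polylogarithmic in $1/\eps$. With $\lceil\log^2 n\rceil$ priorities, for instance, $2n^2$ rounds cost
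$n^{(\log n)^{1-o(1)}}$ evaluations, although universal trees of size $n^{O(\log\log n)}$ exist.
For $\eps \ge \log\log n/\log n$ the lower bound extends to programs that address individual
nodes, and hence to time-bounded separating automata.
\end{abstract}

\section{Introduction}

Parity games are the combinatorial core of model checking for the modal $\mu$-calculus.
Conversely, their winning regions are definable in this logic \cite{Wal96}. The defining formula
consists of $d$ nested fixpoint quantifiers, one for each priority, in front of a monotone
operator $\Psi$ that looks one move ahead. Bruse, Falk and Lange \cite{BFL14} turn this into a
solver which evaluates $\Psi$ up to about $n^d$ times on a game with $n$ nodes. They also show that
the sets computed on the way are the winning regions of a finite \emph{pay-off game}, in which
visits to priorities are paid for from a \emph{credit}. The credits are the timestamps of the
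iteration.

Two resources are involved here. One is the total number of evaluations of $\Psi$, which
corresponds to the number of credits. We call it the \emph{size}. The other is the number of rounds
needed when independent evaluations are done simultaneously, which corresponds to the length of the
pay-off game. We call it the \emph{depth}. In \cite{BFL14} the two coincide because every evaluation
waits for the previous one.

Much is known about size. The exponent $d$ can roughly be halved \cite{BCJLM97,Sei96}. Following
the quasi-polynomial algorithms of \cite{CJKLS17,JL17}, it can be lowered to $\log d + O(1)$ for
arbitrary nested fixpoints \cite{ANP21}. This is also an upper bound on the size of universal trees,
which in turn give lower bounds for a class of such evaluators \cite{ANP21} and for strong
separating automata \cite{CDFJLP19}. If $\Psi$ is a black box that may be queried adaptively, then
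$\Omega(n^2/\log n)$ queries are necessary \cite{Par13} and polynomially many suffice
\cite{Poly26}. Recent preprints solve parity games in polynomial time by methods other than monotone
iteration, see \cite{Com26} and the references there.

Less is known about depth. The closest work is that of Kozachinskiy and Vyalyi \cite{KV19} on
separating automata that must announce the winner within $t$ moves. They prove a lower bound of
$\exp(\Omega(n^5/t^4))$ states. It becomes trivial at $t = n^{5/4}$, and they point out that
super-quadratic $t$ calls for new ideas.

In this paper we study size and depth together for \emph{iteration schemes}. These are programs
that are oblivious, i.e.\ depend on $n$ and $d$ only, and monotone, i.e.\ built from $\Psi$, union
and intersection. They include the algorithm of \cite{BFL14} with all loops run to their bounds, as
well as all pay-off games. Their depth is always $\Omega(n^2)$. We show that the least size of a
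scheme of depth at most $n^{2+\eps}$ lies between
\[
n^{\Omega(\eps^{-1}/\log^2\eps^{-1})} \qquad\text{and}\qquad n^{O(\eps^{-1}\log\eps^{-1})}
\]
whenever $1/\log n \le \eps \le \eps_0$ and $d = \lceil\eps^{-1}\log n\rceil$, where $\eps_0$ is an
absolute constant. The lower bound also holds for all larger $d$. It cannot be explained by universal
trees. With $\lceil\log^2 n\rceil$ priorities, size $n^{O(\log\log n)}$ is enough for depth $n^{2.01}$,
whereas depth $2n^2$ requires size $n^{\Omega(\log n/(\log\log n)^2)}$.

Section~\ref{sec:prel} introduces parity games, iteration schemes and pay-off games.
Section~\ref{sec:lower} proves the lower bound. The idea is to follow a game won by one player and
a game won by the other through the scheme, and to exchange these games for others whenever the
scheme does not notice. Section~\ref{sec:upper} constructs short pay-off games from an entropy
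inequality. Section~\ref{sec:further} extends the lower bound, for $\eps \ge \log\log n/\log n$, to
schemes that know the names of nodes. This yields a lower bound for the automata of \cite{KV19} at
super-quadratic times.

\section{Preliminaries}
\label{sec:prel}

\subsection{Parity Games}

A \emph{parity game} $(V,V_\even,V_\odd,E,\Omega)$ consists of a finite directed graph $(V,E)$
without dead ends, a partition of $V$ between the players \even and \odd, and priorities
$\Omega\colon V \to \{0,\ldots,d-1\}$, where $d \ge 2$. The owner of the current node picks the next
one. An infinite play is won by \even iff the largest priority seen infinitely often is even. We
write \pl for a player, \opp for the opponent and $W_{\pl}$ for the set of nodes from which \pl has a
winning strategy.

\begin{proposition}[\cite{Zie98}]
\label{prop:pos}
The sets $W_\even$ and $W_\odd$ partition $V$, and each player \pl has a positional strategy that
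wins from all nodes in $W_{\pl}$.
\end{proposition}

Suppose a play starts in $W_{\pl}$ and follows such a strategy. Then the largest priority on any cycle
of the play has the parity of \pl, since \opp could repeat that cycle forever.

Throughout, $\log$ is the binary logarithm. The \emph{density} of a subset of a finite set is its
probability under the uniform distribution.

\subsection{Iteration Schemes and Pay-Off Games}

For sets of nodes $X_{d-1},\ldots,X_0$ let
\begin{align*}
\Psi(X_{d-1},\ldots,X_0) \;:=\;\; &\{v \in V_\even \mid u \in X_{\Omega(u)} \text{ for some successor $u$ of } v\}\\
 {}\cup{} &\{v \in V_\odd \mid u \in X_{\Omega(u)} \text{ for every successor $u$ of } v\}.
\end{align*}
Then $W_\even = \sigma X_{d-1}\ldots\mu X_1.\nu X_0.\Psi(X_{d-1},\ldots,X_0)$, with greatest
fixpoints at even and least fixpoints at odd indices \cite{Wal96,BFL14}.

\begin{definition}
An \emph{iteration scheme} is a finite sequence of instructions, each of which defines a set of
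nodes. An instruction is one of the constants $\emptyset$ and $V$, the union or intersection of two
earlier instructions, or an \emph{evaluation} $\Psi(Z_{d-1},\ldots,Z_0)$ at earlier instructions.
It is an \emph{$(n,d)$-scheme} if the last instruction yields $W_\even$ in every game with at most $n$
nodes and priorities below $d$.

Its \emph{size} is the number of evaluations. Constants have \emph{depth} $0$, a union or
intersection has the largest depth of its arguments, and an evaluation has that depth plus one. The
depth of the scheme is the largest depth of an instruction.
\end{definition}

Unions and intersections are free, which only strengthens a lower bound. Running each of the $d$
nested fixpoint iterations for exactly $n$ steps gives an $(n,d)$-scheme of size and depth $n^d$.

\begin{definition}
A \emph{pay-off game} is given by a finite set of \emph{credits}, an initial credit and an update
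function $\delta$. Some credits are \emph{final} and name a winner. It is played on the graph of a
parity game. A move to $u$ turns the credit $C$ into $\delta(C,\Omega(u))$, and the play stops at the
first final credit. The \emph{length} is at most $T$ if every sequence of $T$ priorities leads through
a final credit. It is an \emph{$(n,d)$-pay-off game} if it has the same winner as the parity game, from
every node of every game with at most $n$ nodes and priorities below $d$.
\end{definition}

This abstracts the game of \cite{BFL14}, whose credits are the tuples in $\{0,\ldots,n\}^d$. The only
change is that we charge for a node on entering it rather than on leaving it. The link between credits
and iteration found there carries over.

\begin{proposition}
\label{prop:game2scheme}
An $(n,d)$-pay-off game with $S$ credits and length $T$ gives an $(n,d)$-scheme of size at most $S$ and
depth at most $T$.
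\end{proposition}
\begin{proof}
For a reachable credit $C$ let $Z_C$ be the set of nodes from which \even wins with credit $C$. If $C$
is final then $Z_C$ is $V$ or $\emptyset$. Otherwise
$Z_C = \Psi(Z_{\delta(C,d-1)},\ldots,Z_{\delta(C,0)})$. The bound on the length makes these equations
acyclic and bounds their depth.
\end{proof}

\section{A Lower Bound for Iteration Schemes}
\label{sec:lower}

\subsection{Games on a Line}

Our games are built on \emph{positions} $1,\ldots,N$, arranged on a line. Fix a player \pl and give
each gap between consecutive positions a \emph{label}, which is a priority of \opp's parity. A move
$a \xrightarrow{h} a'$ is \emph{permitted} if
\begin{itemize}
\item $h$ has \pl's parity, and either $a \le a'$ or all labels between $a'$ and $a$ are smaller than $h$; or
\item $h$ has \opp's parity, $a < a'$, and some label between $a$ and $a'$ is at least $h$.
\end{itemize}
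These are the conditions on a progress measure \cite{Jur00}, with the positions as the leaves of an
ordered tree, cf.\ \cite{CDFJLP19}. The largest priority on a cycle of permitted moves has \pl's parity.
Indeed, a move of the second kind crosses a gap with a label $g \ge h$, and the cycle must return over
this gap with a priority of \pl's parity that exceeds $g$.

\begin{example}
\label{ex:corner}
Take two lines with two positions each, one for \even with the odd label $\lambda$ and one for \odd
with the even label $\kappa$. We move on both at once, using the same priority. If $\lambda > \kappa$
then the priorities $\kappa,\lambda,\kappa$ lead through the pairs $(1,1),(1,2),(2,1),(2,2)$. If
$\lambda < \kappa$ then $\lambda,\kappa,\lambda$ lead through $(1,1),(2,1),(1,2),(2,2)$. Now suppose
that we start with labels of the first kind and may replace them by labels of the second kind while
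we are at $(2,1)$. Then we can visit $(1,2)$ twice.
\end{example}

The following construction offers $m$ such opportunities on each of $r$ nested levels. Its parameters
are integers $m \ge 320$, $r \ge 0$ and $L \ge D$, where
\[
D := 2 + r(4m+4), \qquad M := 5m, \qquad N := L M^r .
\]
A \emph{key} is an element $x = (x_1,\ldots,x_r)$ of $\Sigma := (\{0,1\}^m)^r$. For keys $x$ and $y$ we
define a line for \even that depends on $x$ only, and a line for \odd that depends on $y$ only.

On level $0$ both are \emph{segments} of $L$ positions, with all labels equal to $1$ for \even and to $0$
for \odd. For $1 \le j \le r$ the line of level $j$ consists of $M$ copies of the line of level $j-1$.
We call these copies \emph{columns} in \even's line, ordered from left to right, and \emph{rows} in
\odd's line, ordered from top to bottom. Let $o := 2+(j-1)(4m+4)$. The gaps between the copies are
labelled as follows.
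\begin{itemize}
\item First come $2m$ \emph{outer} columns, each followed by the label $o+4m+3$. Next come the
\emph{special} columns $m,m-1,\ldots,1$, where number $i$ is followed by the label
\[ \lambda_i := o+4i-1+2x_j(i). \]
Last come $2m$ \emph{inner} columns, separated by the label $o+1$.
\item First come $4m$ \emph{inner} rows, separated by the label $o$. Then come the \emph{special} rows
$1,\ldots,m$, where number $i$ is preceded by the label
\[ \kappa_i := o+4i+2y_j(i). \]
\end{itemize}
These labels exceed those of all lower levels and are smaller than $D$. All $\lambda_i,\kappa_i$ lie
strictly between $o+1$ and $o+4m+3$, and $\max(\lambda_i,\kappa_i) < \min(\lambda_{i+1},\kappa_{i+1})$.
Finally,
\begin{equation}
\label{eq:order}
\lambda_i > \kappa_i \quad\text{iff}\quad x_j(i) = 1 \text{ and } y_j(i) = 0 .
\end{equation}

We turn the two lines of level $r$ into parity games $\A_x$ (for \even) and $\B_y$ (for \odd). In both,
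the nodes are the pairs $(a,h)$ of a position $a$ and a priority $h < D$ such that $h \le 1$ or $a$ is
the first position of a segment. There are $2N + (D-2)N/L \le 3N$ of them. The node $(a,h)$ has
priority $h$, and it has an edge to the node $(a',h')$ iff $a \xrightarrow{h'} a'$ is permitted. From
now on, a \emph{move} is a permitted move whose target is a node. There are no dead ends because
$a \xrightarrow{0} a$ is a move in $\A_x$ and $a \xrightarrow{1} a$ is one in $\B_y$.

All nodes of $\A_x$ belong to \odd and all nodes of $\B_y$ belong to \even. By the observation on
cycles, \even wins everywhere in $\A_x$ and \odd wins everywhere in $\B_y$. Nodes with the same position
have the same owner and successors, so the result of an evaluation can be regarded as a set of
positions.

\subsection{Following Two Games through a Scheme}

In the manner of Karchmer and Wigderson \cite{KW90}, we descend from the last instruction of a scheme
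along instructions that tell the two games apart. All that we need for this is collected in the
following notion.

\begin{definition}
A \emph{trace} of a scheme assigns sets $F(Z,a), G(Z,a) \subseteq \Sigma$ to each evaluation $Z$ and
position $a$ such that the following holds.
\begin{enumerate}
\item[(T1)] For all keys $x,y$ there is an evaluation $Z$ with $x \in F(Z,1)$ and $y \in G(Z,1)$.
\item[(T2)] Let $x \in F(Z,a)$ and $y \in G(Z,b)$. If $a \xrightarrow{h} a'$ is a move in $\A_x$ and
$b \xrightarrow{h} b'$ is a move in $\B_y$, then some evaluation $Z'$ of smaller depth than $Z$ satisfies
$x \in F(Z',a')$ and $y \in G(Z',b')$.
\end{enumerate}
\end{definition}

We call a pair of moves as in (T2) a \emph{joint move}.

\begin{lemma}
\label{lem:trace}
If $D \le d$ and the games $\A_x,\B_y$ have at most $n$ nodes, then every $(n,d)$-scheme has a trace.
\end{lemma}
\begin{proof}
Let $F(Z,a) := \{x \mid a \in Z \text{ in } \A_x\}$ and $G(Z,b) := \{y \mid b \notin Z \text{ in } \B_y\}$.
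Say that an instruction \emph{separates} a node of $\A_x$ from a node of $\B_y$ if it contains the former
but not the latter. A constant never does. If a union or an intersection does, then so does one of its
arguments. Hence, two nodes that are separated by an instruction are also separated by an evaluation of
at most the same depth.

For (T1) apply this to the last instruction. For (T2) let $Z = \Psi(Z_{d-1},\ldots,Z_0)$. Since \odd
owns all of $\A_x$ we have $(a',h) \in Z_h$ there. Since \even owns all of $\B_y$ we have
$(b',h) \notin Z_h$ there. So $Z_h$ separates these two nodes, and it has smaller depth than $Z$.
\end{proof}

A \emph{box of level $j$} is the set of pairs $(a,b)$ taken from one copy of \even's line of level $j$
and one copy of \odd's. We \emph{enter} a box by moving to the pair of the two first positions. A box of
level $0$ can be run through completely by joint moves. Priority $0$ advances $b$ and keeps $a$, and
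priority $1$ advances $a$ and returns $b$ to the start of its segment. This visits all $L^2$ pairs, and
it already gives a simple counterpart of the black-box bound in \cite{Par13}.

\begin{proposition}
\label{prop:quadratic}
For $n \ge 4$, every $(n,d)$-scheme has depth at least $\lfloor n/2\rfloor^2$.
\end{proposition}
\begin{proof}
Take $r = 0$ and $L = \lfloor n/2\rfloor$. The games have $2L$ nodes and two priorities. Running through
the only box with (T1) and (T2) yields $L^2$ evaluations of strictly decreasing depth.
\end{proof}

A box of level $j \ge 1$ is an $M \times M$ grid of boxes of level $j-1$, its \emph{cells}. There are two
kinds of joint moves between cells.
\begin{itemize}
\item With the label that follows the current column, we can enter a cell in the next column, either in
the same row or further up. The row labels that are crossed must be smaller than this label.
\item With the label that follows the current row, we can enter a cell in the next row, either in the same
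column or further left. The column labels that are crossed must be smaller than this label.
\end{itemize}
Both are available from \emph{every} pair in the current cell, because labels of lower levels are smaller.
The \emph{tour} of a box visits cells in four phases.
\begin{enumerate}
\item Go through the outer columns in turn, each from top to bottom.
\item For $i = m,\ldots,1$ go down special column $i$, starting at the top. Stop in special row $i$ if
$\lambda_i > \kappa_i$, and one row above it otherwise.
\item Go through the inner columns in turn, each from the top to the last inner row.
\item For $i = 1,\ldots,m$ go along special row $i$ up to the last column. Start in special column $i$ if
$\lambda_i < \kappa_i$, and one column to its right otherwise.
\end{enumerate}
For two special rows and columns, the phases are distributed as follows.
\begin{center}
\begin{tabular}{r|c|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{outer} & \multicolumn{1}{c}{special 2} &
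\multicolumn{1}{c}{special 1} & \multicolumn{1}{c}{inner} \\ \cline{2-5}
inner     & 1 & 2      & 2      & 3 \\ \cline{2-5}
special 1 & 1 & 2      & 2 or 4 & 4 \\ \cline{2-5}
special 2 & 1 & 2 or 4 & 4      & 4 \\ \cline{2-5}
\end{tabular}
\end{center}

Every step of the tour is a joint move of one of the two kinds. This is clear for steps within a row or
column. An outer column is left with $o+4m+3$, which exceeds all row labels. In phase~2, special column
$i$ is left with $\lambda_i$. This exceeds $o,\kappa_1,\ldots,\kappa_{i-1}$, and also $\kappa_i$ if that
label is crossed. In phase~3 we change columns with $o+1$ and cross only the label $o$. Special row $i$ is
entered in phase~4 with $\kappa_i$. This exceeds $o+1,\lambda_1,\ldots,\lambda_{i-1}$, and also $\lambda_i$
if that label is crossed.

This reasoning remains valid when $x_j$ and $y_j$ are changed during phases 1 and 3, as long as each step
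uses the current labels. Call the cell in special column $i$ and special row $i$ a \emph{corner}. Every
other cell is visited exactly once. For $u,v \in \{0,1\}^m$ let
$z(u,v) := |\{i \mid u(i) = 1,\ v(i) = 0\}|$. If $z(x_j,y_j)$ equals $z'$ during phase~2 and $z''$ during
phase~4, then by \eqref{eq:order} the number of visits to cells is
\begin{equation}
\label{eq:visits}
(M^2 - m) + z' + (m - z'') \;=\; M^2 + z' - z'' .
\end{equation}

\subsection{Exchanging the Games on the Way}

We would like to make $z$ large in phase~1 and small in phase~3. This is possible as soon as there is
enough choice on both sides. Call a subset of $\{0,1\}^m$ \emph{large} if its density is at least
$2^{-m/128}$.

\begin{lemma}
\label{lem:cube}
Let $A,B \subseteq \{0,1\}^m$ be large. Then $A \times B$ contains a pair with $z \le m/8$ and a pair with
$z \ge 5m/16$.
\end{lemma}
\begin{proof}
We use the bounded differences inequality \cite{McD89}: if $f\colon\{0,1\}^m \to \mathbb{R}$ changes by at
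most $1$ when one bit is flipped, then each of the events $f \ge \mathbb{E}f + t$ and
$f \le \mathbb{E}f - t$ has density at most $e^{-2t^2/m}$. For $t = m/16$ this is $\theta := e^{-m/128}$.

Any two sets $A',B'$ of density above $\theta$ contain points at Hamming distance below $m/8$. To see this
let $f$ be the distance from $A'$. It vanishes on $A'$, so $\mathbb{E}f < m/16$. Then the event $f \ge m/8$
has density at most $\theta$ and cannot contain $B'$.

Since $m \ge 320$, large sets have density above $2\theta$. Taking $A' = A$ and $B' = B$ gives the first
pair. For the second let $A'$ consist of the points in $A$ with more than $7m/16$ ones. Its density is above
$\theta$. Let $B'$ consist of the bitwise complements of the points in $B$. This gives a pair with
$z \ge 7m/16 - m/8$.
\end{proof}

Let $H \subseteq \Sigma$ and $x \in H$. We say that level $j$ is \emph{rigid for $x$ in $H$} if the set
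\[
\{ x'_j \mid x' \in H \text{ and } x'_i = x_i \text{ for all } i > j \}
\]
is not large. A small scheme cannot keep many levels rigid at once, provided that we first discard some
exceptional keys. This step is similar in spirit to the thickness argument of Raz and McKenzie \cite{RM99}
and to the removal of error sets in \cite{GGKS18}.

\begin{lemma}
\label{lem:prune}
Let $r \ge 1$, and let $\mathcal{H}$ be a family of fewer than $2^{mr/15360 - r}$ subsets of $\Sigma$. There
is a non-empty $X \subseteq \Sigma$ such that, for all $H \in \mathcal{H}$ and $x \in H \cap X$, fewer than
$r/120$ levels are rigid for $x$ in $H \cap X$.
\end{lemma}
\begin{proof}
Start with $X = \Sigma$. As long as the claim fails for some $H$ and $x$, remove this $x$ from $X$ and record
the \emph{reason} $(H,J)$, where $J$ is the set of levels that are currently rigid for $x$ in $H \cap X$.

Let $R \subseteq H$ be the set of all keys that are ever removed for one reason $(H,J)$. Fix $j \in J$ and values
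for the components above $j$, and consider the keys in $R$ with these values. When the first of them was
removed, all of them were in $H \cap X$. So their $j$-th components form a set that is not large. Counting the
keys in $R$ component by component, from level $r$ downwards, shows that $R$ has density at most
$2^{-|J|m/128} \le 2^{-mr/15360}$. There are fewer than $2^{mr/15360}$ reasons, so some key remains.
\end{proof}

\begin{theorem}
\label{thm:core}
Let $r \ge 1$. If a scheme of size $S < 2^{mr/15360-r}/N$ has a trace, then its depth is at least
$N^2 \cdot 2^{r/(400m)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:prune} to the at most $SN$ sets $F(Z,a)$ to obtain $X$, and to the sets $G(Z,b)$ to obtain
$Y$. A \emph{moment} is a tuple $(Z,a,b,x,y)$ with $x \in F(Z,a) \cap X$ and $y \in G(Z,b) \cap Y$. A level is
\emph{rigid} at this moment if it is rigid for $x$ in $F(Z,a) \cap X$ or for $y$ in $G(Z,b) \cap Y$. At every
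moment, fewer than $r/60$ levels are rigid.

We construct a sequence of moments. By (T1) there is one with $a = b = 1$. From there we follow the tour of the
box of level $r$. Each visit to a cell consists of a tour of that cell, and boxes of level $0$ are run through
completely. After each joint move, (T2) provides the next moment. Thus, at every moment one visit to a box is in
progress on each level.

The keys are changed by the following rule. Level $j$ is \emph{due} if the current visit on level $j$ is in
phase 1 or 3, and no exchange on level $j$ has been made in this phase yet. If some level is due and not rigid,
then we make an \emph{exchange} on the highest such level $j$. By Lemma~\ref{lem:cube} we can replace $x$ and $y$
by keys in $F(Z,a) \cap X$ and $G(Z,b) \cap Y$ that have the same components above $j$ and satisfy
\[
z(x_j,y_j) \ge 5m/16 \ \text{ in phase 1}, \qquad z(x_j,y_j) \le m/8 \ \text{ in phase 3}.
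\]
The components below $j$ may have changed, so we \emph{abandon} the current visits on all levels below $j$. We
enter the next cell of the tour on level $j$ at once, by a joint move in the new games, and (T2) again provides
the next moment.

During a visit on level $j$, the components $x_j,y_j$ only change in exchanges on level $j$, unless the visit is
abandoned. They are therefore constant in phases 2 and 4, and all steps are joint moves. The depth of $Z$ drops in
each step. So the depth of the scheme is at least the number of moments, which we now estimate. Call a visit
\emph{complete} if it is not abandoned. Let $\gamma := 1/(200m)$, so that $\gamma M^2 = m/8$.

\medskip\noindent
\emph{Claim.} Let $t \ge 0$. Suppose that at most $t$ of the levels $1,\ldots,j$ are rigid at each moment of a
complete visit on level $j$. Then this visit has at least
$\ell(j,t) := L^2 M^{2j}(1+\gamma)^{j-30t}$ moments.

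\medskip
For $j = 0$ the visit has $L^2$ moments. Let $j \ge 1$. No exchange above level $j$ takes place during the visit.
So its visits to cells are complete, except for one per exchange on level $j$.

Suppose first that there is an exchange on level $j$ both in phase~1 and in phase~3. By \eqref{eq:visits} there are
at least $M^2 + 3m/16 - 2 \ge M^2(1+\gamma)$ complete visits to cells. Each has at least $\ell(j-1,t)$ moments by
induction, which gives $\ell(j,t)$ in total.

Otherwise one of these two phases has no exchange on level $j$. Level $j$ is due throughout that phase, so it is
rigid at all of its moments. In particular $t \ge 1$. The phase consists of at least $8m^2$ complete visits to cells,
and each of these has at least
\[ \ell(j-1,t-1) \;\ge\; (1+30\gamma)\,\ell(j-1,t) \]
moments. The whole tour has at least $M^2-m-1$ complete visits to cells. The number of moments is therefore at least
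\[
(M^2 - m - 1 + 8m^2\cdot 30\gamma)\,\ell(j-1,t) \;=\; (M^2 + m/5 - 1)\,\ell(j-1,t) \;\ge\; \ell(j,t).
\]
This proves the claim.

\medskip
The visit on level $r$ is complete. With $t = r/60$ it has at least
$N^2(1+\gamma)^{r/2} \ge N^2\, 2^{\gamma r/2}$ moments.
\end{proof}

Our main result follows by a choice of parameters.

\begin{theorem}
\label{thm:lower}
There are constants $c,\eps_0 > 0$ such that the following holds whenever $1/\log n \le \eps \le \eps_0$ and
$d \ge \eps^{-1}\log n$. Every $(n,d)$-scheme of depth at most $n^{2+\eps}$ has size at least
\[ n^{\,c\,\eps^{-1}/\log^2\eps^{-1}} . \]
The same bound holds for the number of credits of an $(n,d)$-pay-off game of length at most $n^{2+\eps}$.
\end{theorem}
\begin{proof}
Let $q := 1/\eps \le \log n$. By the choice of $\eps_0$ we may assume that $q$, and hence $n$, is sufficiently large.
Let $\omega := 3$. For later use, note that the calculation only needs
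\begin{equation}
\label{eq:omega}
3 \le \omega \le \log^3 n \qquad\text{and}\qquad 4\omega^2 \le n^{8\eps} .
\end{equation}
Here the second inequality holds because $n^\eps \ge 2$. Put
\[
m := \Big\lfloor \frac{q}{15000\log q} \Big\rfloor, \qquad
r := \Big\lfloor \frac{\log n}{2\log q} \Big\rfloor, \qquad
L := \Big\lfloor \frac{n}{\omega M^r} \Big\rfloor .
\]
Then $m \ge 320$ and $r \ge \log n/(3\log q)$. From $M \le q$ we get $M^r \le \sqrt n$. Moreover,
$D \le q\log n \le \min(d,\log^2 n)$, so $L \ge D$ and $n/(2\omega) \le N \le n/\omega$. The scheme has a trace by
Lemma~\ref{lem:trace}. Since $r/(400m) \ge 12\,\eps\log n$, we have
\[
N^2\cdot 2^{r/(400m)} \;\ge\; \frac{n^{2+12\eps}}{4\omega^2} \;>\; n^{2+\eps} .
\]
By Theorem~\ref{thm:core} the size is at least $2^{mr/15360-r}/N \ge 2^{mr/15360}/n^2$. Finally,
$mr \ge q\log n/(90000\log^2 q)$, and the factor $n^2$ is absorbed when $q$ is large. The statement about pay-off games
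follows with Proposition~\ref{prop:game2scheme}.
\end{proof}

\section{Short Pay-Off Games}
\label{sec:upper}

This section shows that depth $n^{2+\eps}$ can be achieved for any number of priorities, and that
Theorem~\ref{thm:lower} is close to optimal. We first define a real-valued pay-off that reveals the winner after about
$n^2$ moves. Then we approximate it with few credits.

\subsection{A Harmonic Pay-Off}

Let $f(s) := s\ln s$ with $f(0) = 0$. For $\ell \ge 1$ define the weight
\[
w(\ell) \;:=\; f(\ell+1) - 2f(\ell) + f(\ell-1) \;=\; \int_{-1}^{1} \frac{1-|\xi|}{\ell+\xi}\,d\xi .
\]
It is decreasing, and $1/\ell \le w(\ell) \le 1/(\ell-1)$ for $\ell \ge 2$. By telescoping,
\begin{equation}
\label{eq:tele}
\sum_{1 \le \ell < s} w(\ell) = f(s)-f(s-1) \le 1+\ln s
\qquad\text{and}\qquad
\sum_{1 \le i < j \le s} w(j-i) = f(s).
\end{equation}

Consider a finite play $v_1,\ldots,v_T$ with priorities $p_j := \Omega(v_j)$. For $i < j$ let
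$g_j(i) := \max(p_{i+1},\ldots,p_j)$. The pair $(i,j)$ pays $w(j-i)$ to the player who has the parity of $g_j(i)$. Let
$\Phi_{\pl}$ be the total that is paid to \pl. By \eqref{eq:tele} we have $\Phi_\even + \Phi_\odd = T\ln T$.

The next lemma is modelled on the splitting of entropy between a perfect graph and its complement \cite{CKLMS90}. We give
a direct proof.

\begin{lemma}
\label{lem:entropy}
Suppose the game has at most $n$ nodes, and the play starts in $W_{\pl}$ and follows a positional winning strategy of \pl.
Then $\Phi_{\opp} \le T\ln n$.
\end{lemma}
\begin{proof}
For an interval $I \subseteq \{1,\ldots,T\}$ let $\Phi(I)$ be the amount paid to \opp by the pairs within $I$. Let $n_v(I)$
be the number of $i \in I$ with $v_i = v$, and let $\eta(I) := f(|I|) - \sum_v f(n_v(I))$. This is $|I|$ times the entropy
of $v_i$ for a uniformly chosen $i \in I$, so $\eta(I) \le |I|\ln n$. We show $\Phi(I) \le \eta(I)$ by induction on $|I|$.

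Both sides vanish for $|I| = 1$. Otherwise choose $t \in I\setminus\{\min I\}$ with $p_t$ maximal, and split $I$ into
$I_1 := \{i \in I \mid i < t\}$ and $I_2 := I \setminus I_1$. All pairs $(i,j) \in I_1 \times I_2$ have $g_j(i) = p_t$. By
\eqref{eq:tele} they pay $P := f(|I|)-f(|I_1|)-f(|I_2|)$ altogether.

If $p_t$ has \pl's parity then $\Phi(I) = \Phi(I_1)+\Phi(I_2)$, and $\eta(I) \ge \eta(I_1)+\eta(I_2)$ by concavity of
entropy. If $p_t$ has \opp's parity then $\Phi(I) = \Phi(I_1)+\Phi(I_2)+P$. In this case no node occurs in both $I_1$ and
$I_2$, for it would close a cycle with largest priority $p_t$. Hence $\eta(I) = \eta(I_1)+\eta(I_2)+P$.
\end{proof}

So, for $T > n^2$, the winner of the parity game can collect more than half of the total pay-off. The number of priorities
plays no role in this.

\subsection{Approximating the Pay-Off with Few Credits}

It remains to maintain $\Phi_\odd$ approximately while the play proceeds. As in the exponential histograms of Datar et al.\
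\cite{DGIM02}, we group the past into blocks that grow with their age. The additional difficulty is that a new priority can
change $g_j$ on a part of an old block.

\begin{theorem}
\label{thm:upper}
Let $1/\log n \le \eps \le 1/2$ and $d \ge 2$. There are $(n,d)$-pay-off games of length at most $n^{2+\eps}$ with
\[
\text{(a)}\quad (1/\eps)^{O(d)}\cdot n^{O(1)} \text{ credits},
\qquad\qquad
\text{(b)}\quad n^{O(\eps^{-1}\log(d\log n))} \text{ credits}.
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
Let $T := \lfloor n^{2+\eps}\rfloor$ and $\Delta := \ln(T/n^2)$. We have $\Delta \ge \ln 2$ and
$\Delta \ge \eps\ln n - \ln 2$, hence $\Delta \ge \frac{\eps}{2}\ln n$. At time $j$ we give each index $i < j$ the weight
$w(j-i)$. Let $\varphi_j$ be the total weight of those $i$ for which $g_j(i)$ is odd. Then $\Phi_\odd = \sum_{j \le T}\varphi_j$.

Suppose we can maintain a \emph{summary} of the priorities which, at time $j$, determines $\varphi_j$ up to an error of
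$\Delta/4$. A credit then consists of $j$, the summary, and the sum of the estimates so far, each rounded to the nearest
multiple of $1/4$. Time and sum contribute a factor $n^{O(1)}$ to the number of credits. The game stops at time $T$, and \even
wins iff the sum is below $\frac12 T\ln T$. Since $1/8 < \Delta/4$, the sum differs from $\Phi_\odd$ by less than $T\Delta/2$.
By Lemma~\ref{lem:entropy}, a positional winning strategy of \even ensures
$\Phi_\odd \le T\ln n = \frac12 T\ln T - \frac12 T\Delta$, and one of \odd ensures
$\Phi_\odd \ge \frac12 T\ln T + \frac12 T\Delta$. By Proposition~\ref{prop:pos} this is an $(n,d)$-pay-off game.

\medskip\noindent
\emph{Blocks.} Let $k \ge 1$ be an integer. A dyadic interval $B = \{a2^s+1,\ldots,(a+1)2^s\}$ is \emph{ripe} at time $j$ if
it is a singleton below $j$ or satisfies $\max B + k|B| \le j$. The maximal ripe intervals are the \emph{blocks}. They partition
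$\{1,\ldots,j-1\}$, and the blocks at time $j+1$ arise by adding $\{j\}$ and merging. The dyadic interval of twice the size
around a block $B$ is not ripe, so $\max B > j-(2k+1)|B|$. Hence there are at most $2k+1$ blocks of each size, and at most
$\beta := (2k+1)(1+\lfloor\log T\rfloor)$ in total.

Let $B$ be a block with $|B| \ge 2$, and let $\ell := j - \max B \ge k|B|$. The weights in $B$ lie between $1/(\ell+|B|-1)$ and
$1/(\ell-1)$. So $B$ has total weight at most $2/k$, and the weights in $B$ differ by a factor of at most $1+2/k$.

The function $g_j$ is non-increasing. Both summaries contain the \emph{top} $g_j(\min B)$ of each block $B$. The tops are easy
to maintain because $g_{j+1}(i) = \max(g_j(i),p_{j+1})$ for $i < j$, and $g_{j+1}(j) = p_{j+1}$.

\medskip\noindent
\emph{Part (a).} Let $k := \lceil 8d/\Delta\rceil$, and estimate $\varphi_j$ by the total weight of the blocks with an odd top.
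Errors only come from blocks on which $g_j$ is not constant. There are fewer than $d$ of them, so the error is at most
$2d/k \le \Delta/4$. The tops form a non-increasing sequence, and $\beta = O(d/\eps + \log n)$. The number of summaries at any
time is thus at most
\[
\binom{\beta+d}{d} \;\le\; \big(e(1+\beta/d)\big)^d \;\le\; O(1/\eps)^d\,\Big(1+\frac{\log n}{d}\Big)^d
\;\le\; (1/\eps)^{O(d)}\, n^{O(1)} .
\]

\medskip\noindent
\emph{Part (b).} Let $U := 1+\ln T$, which bounds the total weight at any time, and let $k := \lceil 16U/\Delta\rceil = O(1/\eps)$.
For the analysis we attach a bit to each index. In the step from time $j$ to $j+1$, the new index $j$ gets the bit
$p_{j+1} \bmod 2$. All blocks of time $j$ whose top is at most $p_{j+1}$ are \emph{overwritten} with this bit. The other bits are
kept. An index $i$ is \emph{wrong} at time $j$ if its bit is not $g_j(i) \bmod 2$. New and overwritten bits are correct.

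We claim that the wrong indices have total weight at most $U/k$ at any time $j$. For a wrong index $i$ there is a last step
$\tau \to \tau+1$ in which its value increased, where $i < \tau < j$. Its block was not overwritten in this step. So, on this
block, $g_\tau$ takes values both above and below $p_{\tau+1}$. At most one block at time $\tau$ has this property. We call it
$B_\tau$, and it is not a singleton. Let $E_\tau \subseteq B_\tau$ be the set of indices that are wrong at time $j$ and belong to
this $\tau$. Let $\tau_1 < \tau_2 < \cdots$ be the times with $E_\tau \ne \emptyset$, and let $\tau_0 := 0$.

The indices in $E_{\tau_s}$ still have the value $p_{\tau_s+1}$ at time $j$, so $p_{\tau_{s+1}+1} \le p_{\tau_s+1}$. All indices up
to $\tau_s$ have value at least $p_{\tau_s+1}$ from time $\tau_s+1$ on, so none of them increases in the step from $\tau_{s+1}$.
This shows that $E_{\tau_s}$ lies in the interval $I_s := \{\tau_{s-1}+1,\ldots,\tau_s\}$ for all $s \ge 1$. As $B_{\tau_s}$ was ripe
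at time $\tau_s$, the interval $I_s$ contains at least $k|E_{\tau_s}|$ indices beyond $B_{\tau_s}$. Each of them weighs at least as
much as any index in $E_{\tau_s}$. So $E_{\tau_s}$ carries at most a $1/k$ fraction of the weight of $I_s$. The intervals $I_s$ are
disjoint, and the claim follows.

The summary does not store the bits. For each block it stores the top and an approximation $\rho(B) \in [0,1]$ of the average bit,
as a multiple of $1/Q$ with $Q := k\lceil\log T\rceil$. New and overwritten blocks get the exact value. When blocks are merged we
take the average of their values, weighted by size, and round it. By induction, the error for a block of size $2^s$ is at most
$s/Q \le 1/k$.

We estimate $\varphi_j$ by the sum of $\rho(B)$ times the weight of $B$, over all blocks $B$. Wrong indices cause an error of at
most $U/k$. Replacing the bits in each block by their average adds at most $2U/k$, and replacing the averages by $\rho$ adds at
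most $U/k$. The total is at most $\Delta/4$. There are at most $(d(Q+1))^\beta$ summaries, where $Q = O(\log^2 n)$ and
$\beta = O(\eps^{-1}\log n)$.
\end{proof}

We can now compare the bounds. In the following, the lower bounds come from Theorem~\ref{thm:lower}, and the upper bounds from
Theorem~\ref{thm:upper} and Proposition~\ref{prop:game2scheme}. Note that $n^{2+1/\log n} = 2n^2$.

\begin{corollary}
\label{cor:tight}
Let $S(n,d,T)$ be the least size of an $(n,d)$-scheme of depth at most $T$.
\begin{enumerate}
\item If $1/\log n \le \eps \le \eps_0$ and $d = \lceil\eps^{-1}\log n\rceil$, then
\[ n^{\Omega(\eps^{-1}/\log^2\eps^{-1})} \;\le\; S(n,d,n^{2+\eps}) \;\le\; n^{O(\eps^{-1}\log\eps^{-1})} . \]
\item If $\log^2 n \le d \le (\log n)^{O(1)}$, then
\[ n^{\Omega(\log n/(\log\log n)^2)} \;\le\; S(n,d,2n^2) \;\le\; n^{O(\log n\,\log\log n)} , \]
whereas $S(n,d,n^{2+\eps}) \le n^{O(\log\log n)}$ for every fixed $\eps > 0$.
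\end{enumerate}
The same bounds hold for the least number of credits of an $(n,d)$-pay-off game of length at most $T$.
\end{corollary}

\section{Further Considerations}
\label{sec:further}

\subsection{Schemes that Address Individual Nodes}

An implementation may treat different nodes differently, for instance by updating only some of them in a round. Likewise, a credit
could depend on the nodes visited and not just on their priorities. To capture this, let an \emph{$(n,d)$-scheme with names} be a
scheme that may use all subsets of $\{1,\ldots,n\}$ as constants. It has to be correct on the games with node set $\{1,\ldots,n\}$ and
priorities below $d$. We make names useless by giving every node many of them.

\begin{lemma}
\label{lem:names}
If $D \le d$ and $n > 6N\ln(4SN)$, then every $(n,d)$-scheme with names of size $S$ has a trace.
\end{lemma}
\begin{proof}
A \emph{naming} is a map $\chi$ from $\{1,\ldots,n\}$ to the common node set of the games $\A_x$ and $\B_y$, which has at most $3N$
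elements. For surjective $\chi$ let $\A_x^\chi$ be the game on $\{1,\ldots,n\}$ in which $u$ has the owner and priority of $\chi(u)$,
and $(u,u')$ is an edge iff $(\chi(u),\chi(u'))$ is one in $\A_x$. Define $\B_y^\chi$ likewise. The winners are as before, and the
result of an evaluation is still a set of positions.

Call a set of namings \emph{rich} if its density is at least $1/(4SN)$. A rich set has the following property:
\begin{itemize}
\item[$(*)$] For every node $v$, more than $n/2$ names $u$ satisfy $\chi(u) = v$ for some $\chi$ in the set.
\end{itemize}
Otherwise its density would be at most $(1-\frac{1}{3N})^{n/2} \le e^{-n/(6N)} < 1/(4SN)$.

Fix a key $x$. Start with the set of surjective namings, whose density is at least $1-3Ne^{-n/(3N)} \ge 1/2$. Let $K_x(Z,a)$ be the
set of remaining $\chi$ such that $a \in Z$ in $\A_x^\chi$. As long as some $K_x(Z,a)$ is neither empty nor rich, remove its elements.
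This happens at most once for each of the $SN$ pairs $(Z,a)$. In the end a set of density at least $1/4$ remains, and each $K_x(Z,a)$
is empty or rich. Let $F(Z,a) := \{x \mid K_x(Z,a) \ne \emptyset\}$. Define $K'_y(Z,b)$ and $G(Z,b)$ in the same way from the condition
that $b \notin Z$ in $\B_y^\chi$.

In the situation of (T2), let $Z = \Psi(Z_{d-1},\ldots,Z_0)$. By $(*)$ there are a name $u$ and namings $\chi \in K_x(Z,a)$ and
$\chi' \in K'_y(Z,b)$ with $\chi(u) = (a',h)$ and $\chi'(u) = (b',h)$. Then $u \in Z_h$ in $\A_x^\chi$ and $u \notin Z_h$ in
$\B_y^{\chi'}$. No constant separates $u$ from itself. As in Lemma~\ref{lem:trace}, some evaluation $Z'$ of smaller depth than $Z$ does.
Hence $\chi \in K_x(Z',a')$ and $\chi' \in K'_y(Z',b')$, as required. For (T1) argue in the same way with the last instruction, the node
$(1,0)$ and the two sets of all remaining namings.
\end{proof}

\begin{theorem}
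\label{thm:names}
There are constants $c,\eps_0 > 0$ such that the following holds whenever $n \ge 4$, $\log\log n/\log n \le \eps \le \eps_0$ and
$d \ge \eps^{-1}\log n$. Every $(n,d)$-scheme with names of depth at most $n^{2+\eps}$ has size at least
$n^{c\,\eps^{-1}/\log^2\eps^{-1}}$.
\end{theorem}
\begin{proof}
We may assume that the size $S$ is at most $n^{1/\eps} \le 2^{\log^2 n}$. Follow the proof of Theorem~\ref{thm:lower} with
$\omega := \log^3 n$. Condition \eqref{eq:omega} holds because $n^\eps \ge \log n$. Since $N \le n/\log^3 n$ and $n$ is large, we have
$n > 6N\ln(4SN)$. So Lemma~\ref{lem:names} can take the place of Lemma~\ref{lem:trace}.
\end{proof}

Kozachinskiy and Vyalyi \cite{KV19} consider graphs on $\{1,\ldots,n\}$ with priorities on edges. A deterministic automaton reads a path
as a sequence of pairs, each consisting of a node and the priority of the edge that leaves it. It \emph{separates in time $t$} if it is
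in its accepting state from step $t$ on whenever all cycles of the graph have an even largest priority, and never reaches this state
whenever they all have an odd one.

\begin{corollary}
Let $c$, $n$, $\eps$ and $d$ be as in Theorem~\ref{thm:names}. An automaton for $n$ nodes and priorities $1,\ldots,d+1$ that separates
in time $t \le n^{2+\eps}$ has at least $n^{c\,\eps^{-1}/\log^2\eps^{-1}\,-\,4}$ states.
\end{corollary}
\begin{proof}
Give the edge $(v,u)$ of a parity game the priority $\Omega(u)+2$. Let $\delta$ be the transition function. For a state $s$ let
$Z_{t,s}$ be $V$ if $s$ is accepting and $\emptyset$ otherwise. For $j < t$ let
\[
Z_{j,s} \;:=\; \bigcup_{v=1}^{n}\; \{v\} \cap \Psi\big(Z_{j+1,\delta(s,(v,d+1))},\ldots,Z_{j+1,\delta(s,(v,2))}\big).
\]
For the initial state $s$, the set $Z_{0,s}$ contains the nodes from which \even can force acceptance at step $t$. It equals $W_\even$.
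Indeed, the plays from $W_{\pl}$ that follow a positional winning strategy of \pl are paths in a graph whose cycles all have \pl's parity;
the nodes outside $W_{\pl}$ can be given loops of this parity. We obtain a scheme with names of depth at most $t$ and with at most
$tn \le n^4$ evaluations per state.
\end{proof}

\subsection{Scope and Remaining Gaps}

The lower bounds are asymptotic, and we have made no attempt to optimise their constants. They concern monotone programs that are fixed
in advance. They do not bound the running time, in terms of the number of nodes, of solvers that branch on convergence tests, such as
the implementations in \cite{BFL14,vDR19}.

Two gaps remain. In Corollary~\ref{cor:tight}(1) the exponents differ by a factor of order $\log^3(1/\eps)$. Moreover, our lower bound does
not grow once $d$ exceeds $\eps^{-1}\log n$. For $d = n$ and length $2n^2$, Theorem~\ref{thm:upper} uses $2^{O(\log^3 n)}$ credits, and we
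do not know whether the third logarithmic factor is necessary.

\end{document}
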